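# Residual Capacity: Entity-Level Differential Privacy at Constant Cost When Tuples Have at Most Two Owners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Protecting an entity in a relational database is much easier when every entity is promised to own few tuples. Enforcing that promise is difficult when tuples are shared, because the arrival of one entity can change what is truncated throughout the database. This paper shows that the promise can be removed at constant cost if each tuple has at most two private owners. One scan, followed by independent sampling of entities, maps any database to one in which every entity owns at most $2\tau$ tuples. The map leaves the database unchanged if no entity owns more than $\tau$. For $\varepsilon\le1$, any mechanism that is $0.4\varepsilon$-differentially private under the bound $2\tau$ becomes $\varepsilon$-differentially private on all databases. The reduction is black-box, preserves pure differential privacy, and never abstains. It covers node privacy on graphs and multigraphs.

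For a fixed larger number of owners, we obtain a weaker reduction under $(\varepsilon,\delta)$-privacy, which may abstain. It loses a factor $O(\sqrt{\log(1/\delta)/\varepsilon})$ in general, and a constant factor if the schema guarantees that any three entities share sufficiently few tuples.

**KEYWORDS:** Differential privacy, join, foreign key, node privacy, truncation

## 1 INTRODUCTION

Consider an analyst who wants to know how many items of each part are traded between each pair of nations in a TPC-H database:

```sql
SELECT Customer.NK, Supplier.NK, Lineitem.PK, count(*)
FROM Customer, Orders, Lineitem, Supplier
WHERE Customer.CK = Orders.CK AND Orders.OK = Lineitem.OK
  AND Lineitem.SK = Supplier.SK
GROUP BY Customer.NK, Supplier.NK, Lineitem.PK
```

Both customers and suppliers need protection under *differential privacy (DP)*, so each line item has two private *owners*. Deleting either owner deletes the line item.

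Dong and Yi [8] introduced residual sensitivity for releasing a join count while protecting individual tuples. They closed with three questions, on self-joins, on many queries, and on several private *entity* relations. Their approach does not directly reach the last one. A new supplier can bring arbitrarily many line items, so the local sensitivity is infinite and has no smooth upper bound.

Suppose, however, that nobody could own more than $\tau$ tuples. An entity would then be a group of at most $\tau$ tuples, and every tuple-level mechanism would protect entities after its privacy parameter was divided by $\tau$. This would include residual sensitivity, its extension to self-joins [9], and mechanisms for many queries [12]. A general query engine therefore needs a way to *enforce* the bound. Adapting the desiderata of [8], we ask for:

1. **Utility:** Databases that satisfy the bound are untouched, and enforcing the bound costs only a constant factor more than trusting it.
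2. **Efficiency:** Enforcement costs about as much as reading the data.
3. **Integration:** Any existing mechanism, including a pure DP one, can run unmodified on the result.

### 1.1 Previous Work

**Truncation and reweighting.** With one owner per tuple, each entity can be truncated separately, as in PrivateSQL [16]. With two owners, one new supplier can push every customer over the threshold. Greedily keeping a bounded subset of the tuples also fails, because a single change can propagate along an arbitrarily long alternating path. wPINQ [19] makes joins stable by scaling down weights, but this distorts the counts even on well-behaved data.

**Query-specific mechanisms.** Lipschitz extensions are known for subgraph counts [15], degree sequences [5, 21], and vector sums over edges [1]. R2T [6] handles a scalar aggregate with several private entity relations, and Dong et al. [7] handle vectors of aggregates. These methods do not produce a database on which an arbitrary mechanism can run. Borgs et al. [4] show that every pure DP mechanism extends from any subset of inputs at twice the privacy cost, but their construction is not efficient in general.

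**Projecting after a test.** Blocki et al. [3] and Kasiviswanathan et al. [15] project graphs to bounded degree and account for the data-dependent instability of the projection. Jain et al. [14] and Hu et al. [13] give reductions for simple graphs under $(\varepsilon,\delta)$-DP. Write

$$K=\ln(1/\delta)/\varepsilon .$$

The reduction of [14] abstains if a private test fails. It divides the privacy parameter by $\Omega(K)$ for a node-level mechanism, or by $\Omega(\tau+K)$ for an edge-level one.

**Randomized cutoffs.** The closest result is due to Aden-Ali et al. [1]. For simple graphs, they remove the test and lose only a constant factor in $\varepsilon$. They need $\delta>0$, and their degree bound becomes $(1+o(1))\tau+\mathrm{polylog}(N/\delta)/\varepsilon^2$ on inputs of size $N$. They leave hypergraphs open. Relational data is usually not a simple graph even with two owners, since one customer and one supplier may share many tuples.

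### 1.2 Our Proposal: Residual Capacity

We give each entity a capacity and charge tuples to it greedily. The set of charged tuples is unstable, so we discard it. The vector of *leftover* capacities is stable, and we use it as a vector of probabilities for keeping the entities.

When each tuple has at most two owners, this meets all three desiderata (Theorem 4.6 and Corollary 4.7):

1. **Utility:** The map is the identity on databases of degree at most $\tau$, and its output always has degree at most $2\tau$. If deleting $k$ entities would restore the bound $\tau$, it drops at most $3k$ in expectation.
2. **Efficiency:** It takes one scan in key order.
3. **Integration:** For $\varepsilon\le1$, a mechanism that is $(0.4\varepsilon,\delta)$-DP on databases of degree at most $2\tau$ becomes $(\varepsilon,6\delta)$-DP everywhere. This includes $\delta=0$.

To our knowledge, this is the first efficient black-box reduction with constant loss in both degree and privacy under pure DP, even for simple graphs. The restriction concerns the owners of one tuple. It does not limit the number of private relations or the queries asked afterwards.

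For three or more owners, we do not obtain a constant in general. Theorem 5.3 gives a polynomial-time reduction under approximate DP that may abstain. For a fixed number of owners, it loses a factor $O(\sqrt K)$, whereas counting the entities removed after a test gives only $O(K)$. If the schema guarantees that any three entities share at most $\mu$ tuples, the loss is constant once $\tau\ge K^3\mu$.

Section 2 credits the ideas we build on, and Section 3 fixes the model. Sections 4 and 5 treat two owners and many owners. Section 6 gives analytical comparisons.

## 2 RELATED WORK

Our scan is a weighted form of the greedy projection of Day et al. [5], and it resembles the vertex cover algorithm of Bar-Yehuda and Even [2]. Day et al. proved that the degree sequence of their projection is stable, and Lemma 4.4 is essentially their observation. Raskhodnikova and Smith [21] obtained a stable degree sequence by convex programming. Both works use this stability to release degree statistics. Our contribution is to use it to select an induced database on which *every* mechanism stays private.

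Soft vertex weights appear in the work of Sealfon and Ullman [22], who compute them from the original degrees and combine them with smooth sensitivity. Kumabe and Yoshida [18] study Lipschitz algorithms for covering problems, including primal-dual and regularized LP methods. Section 5 combines such regularization with a relaxation in the style of [3] and with propose-test-release [10]. The private doubling search in Section 4.5 is standard. Sampling has also been used to speed up optimization-based join mechanisms [20], which is a different goal from ours.

## 3 PRELIMINARIES

### 3.1 Users, Owners, and Joins

Some relations are designated as private entity relations. Their tuples are called *users*, and users do not reference one another. Let $U(\mathbf I)$ be the set of users in an instance $\mathbf I$.

The *owners* $\mathrm{own}(t)$ of a tuple $t$ are the users it references, directly or through a chain of foreign keys. A user owns itself. For $X\subseteq U(\mathbf I)$, the *induced instance* is

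$$\mathbf I[X]=\{t\in\mathbf I:\mathrm{own}(t)\subseteq X\}.$$

Each tuple has a weight $\psi(t)\ge0$ that depends only on the tuple. For counting, tuples read by the mechanism have weight 1, and the others may have weight 0. Define

$$\deg(u)=\sum_{t:\,u\in\mathrm{own}(t)}\psi(t),\qquad \Delta(\mathbf I)=\max_u\deg(u),\qquad \mathcal I_B=\{\mathbf I:\Delta(\mathbf I)\le B\}.$$

The class $\mathcal I_B$ is closed under taking induced instances.

The same definitions apply to the *results of a join*, where a result is owned by all owners of its constituent tuples. In that case $\Delta$ is the largest contribution of any user to the query. Our results can thus be applied before or after a join, provided that the stated bound on the number of owners holds at that point.

### 3.2 Differential Privacy

Instances $\mathbf I$ and $\mathbf I'$ are *neighbors* if $\mathbf I=\mathbf I'[U(\mathbf I')-\{v\}]$ for some user $v$, or vice versa. In proofs, $\mathbf I'$ is the larger instance and $v$ is its extra user.

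**Definition 3.1.** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP *on a class* $\mathcal I$ if, for all neighbors $\mathbf I,\mathbf I'\in\mathcal I$ in either order and every event $Y$,

$$\Pr[\mathcal A(\mathbf I)\in Y]\le e^\varepsilon\Pr[\mathcal A(\mathbf I')\in Y]+\delta .$$

Similarly, a function $f$ into a normed space has *sensitivity $G$ on* $\mathcal I$ if $\|f(\mathbf I)-f(\mathbf I')\|\le G$ for all neighbors in $\mathcal I$. When no class is mentioned, we mean all instances. *Tuple-level* DP instead protects the insertion or deletion of one tuple and ignores foreign keys, as in [8].

## 4 RESIDUAL CAPACITY

### 4.1 The Scan

Fix $0<\tau<B$ and a data-independent order on all possible tuples, such as the order by relation name and key.

**Definition 4.1 (Residual capacity).** Start with $r(u)=B$ for each $u\in U(\mathbf I)$. Process the tuples in order. For a tuple $t$, compute its *charge*

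$$x_t=\min\Big(\psi(t),\ \min_{u\in\mathrm{own}(t)}r(u)\Big),\tag{1}$$

and subtract $x_t$ from $r(u)$ for every owner $u$. The final value $r_{\mathbf I}(u)$ is the *residual capacity* of $u$. Its *retention probability* is

$$p_{\mathbf I}(u)=\min\Big(1,\frac{r_{\mathbf I}(u)}{B-\tau}\Big).\tag{2}$$

Both are 0 for users outside $\mathbf I$.

For a vector $p$ of probabilities, let $X_p$ contain each user $u$ independently with probability $p(u)$. Our projection is

$$\mathcal P(\mathbf I)=\mathbf I[X_{p_{\mathbf I}}].$$

The probabilities, the sample, and the projected instance are never published.

**Example 4.2.** Let $\tau=2$ and $B=4$. Suppose a million customers each own two tuples of weight 1 and share none. All of them have retention probability 1.

Now add a supplier that shares three tuples with every customer. Each customer has degree 5, so truncation by degree would remove them all. Suppose the new tuples are scanned last, customer by customer. The first two customers each lose their remaining capacity of 2, which exhausts the supplier. No later tuple is charged, so all other customers are retained. □

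Call $p$ *$B$-valid for* $\mathbf I$ if its support is contained in $U(\mathbf I)$ and induces an instance in $\mathcal I_B$.

**Lemma 4.3.** *For any number of owners per tuple, $p_{\mathbf I}$ is $B$-valid for $\mathbf I$, and every $u\in U(\mathbf I)$ satisfies*

$$1-p_{\mathbf I}(u)\le\frac{(\deg(u)-\tau)_+}{B-\tau}.\tag{3}$$

*Proof.* If $x_t<\psi(t)$, then some owner of $t$ has capacity 0 after this step. Hence every tuple whose owners all finish with positive capacity was charged in full. The total charge to a user is at most $B$, which proves validity. Inequality (3) follows from $r_{\mathbf I}(u)\ge B-\deg(u)$. □

### 4.2 Sensitivity of the Residual Capacities

**Lemma 4.4.** *A scan step for a tuple with at most two owners does not increase the $\ell_1$ distance between two capacity vectors. Consequently, if all tuples have at most two owners, neighboring instances satisfy*

$$\|r_{\mathbf I}-r_{\mathbf I'}\|_1\le B,\qquad \|p_{\mathbf I}-p_{\mathbf I'}\|_1\le\frac B{B-\tau}.$$

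*Proof.* By the triangle inequality, it suffices to increase one input coordinate by $a\ge0$. The claim is immediate if that user does not own $t$. Otherwise, the charge (1) increases by some $b\in[0,a]$. This owner's output capacity increases by $a-b$, and that of the other owner, if there is one, decreases by $b$. The total change is at most $a$.

The scan of $\mathbf I$ is the same as the scan of $\mathbf I'$ started with $r(v)=0$, because all tuples owned by $v$ then receive charge 0. The two scans thus apply the same sequence of steps to initial vectors at distance $B$. This proves the first inequality, and (2) gives the second. □

### 4.3 From Probabilities to Privacy

Lemma 4.4 allows small changes in a great many probabilities, so the two sampled instances can be far apart. Independence of the sampling lets us charge each coordinate in proportion to its change, without a failure probability.

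**Lemma 4.5.** *Let $\mathbf I,\mathbf I'$ be neighbors, with any number of owners per tuple. Let $p,p'$ be $B$-valid for $\mathbf I,\mathbf I'$ respectively, and suppose $\|p-p'\|_1\le s$.*

1. *If $f$ has sensitivity $G$ on $\mathcal I_B$, then $\|\mathbb E f(\mathbf I[X_p])-\mathbb E f(\mathbf I'[X_{p'}])\|\le sG$.*
2. *If $\mathcal A$ is $(\varepsilon,\delta)$-DP on $\mathcal I_B$, then $\mathcal A(\mathbf I[X_p])$ and $\mathcal A(\mathbf I'[X_{p'}])$ satisfy the DP inequality in both directions with*
$$\varepsilon'=s(e^\varepsilon-1),\qquad\delta'=se^{\varepsilon'}\delta.\tag{4}$$

*Proof.* Since $\mathbf I[X_p]=\mathbf I'[X_p]$, we can work inside $\mathbf I'$. Move from $p$ down to the coordinatewise minimum of $p$ and $p'$, and then up to $p'$, changing one coordinate at a time. The step lengths sum to at most $s$.

Consider a step from $q$ to $q'$ that changes coordinate $u$ by $a>0$ in absolute value. Either both vectors are dominated by $p$, or both are dominated by $p'$. Let $X$ be the sample on the coordinates other than $u$. Then $X\cup\{u\}$ lies in the support of the dominating vector. By validity, $\mathbf I'[X]$ and $\mathbf I'[X\cup\{u\}]$ are neighbors in $\mathcal I_B$.

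For part 1, this step changes the expectation by

$$\pm a\,\mathbb E\big[f(\mathbf I'[X\cup\{u\}])-f(\mathbf I'[X])\big],$$

which has norm at most $aG$. Summing over the steps proves the claim.

For part 2, fix an event $Y$ and let $g(q)=\Pr[\mathcal A(\mathbf I'[X_q])\in Y]$. Let $g_0$ and $g_1$ be this probability with coordinate $u$ set to 0 and to 1. Averaging the DP inequalities over $X$ gives

$$|g_1-g_0|\le(e^\varepsilon-1)\min(g_0,g_1)+\delta\le(e^\varepsilon-1)g(q)+\delta,$$

where the last step holds because $g(q)$ is a convex combination of $g_0$ and $g_1$. Therefore

$$g(q')\le g(q)+a|g_1-g_0|\le e^{a(e^\varepsilon-1)}g(q)+a\delta .$$

Chaining these inequalities gives (4). Reversing the path gives the other direction. □

### 4.4 The Reduction

**Theorem 4.6.** *Suppose every tuple has at most two owners. Let $0<\tau<B$ and $s=B/(B-\tau)$. The projection $\mathcal P$ takes linear time on sorted input, always returns an instance in $\mathcal I_B$, and has the following properties.*

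1. *If $\mathcal A$ is $(\varepsilon,\delta)$-DP on $\mathcal I_B$, then $\mathcal A\circ\mathcal P$ is DP on all instances with the parameters (4).*
2. *If $f$ maps $\mathcal I_B$ into any normed space with sensitivity $G$, then $\bar f(\mathbf I)=\mathbb E f(\mathcal P(\mathbf I))$ has sensitivity $sG$ on all instances.*
3. *Every user of degree at most $\tau$ is retained. In particular, $\mathcal P$ is the identity on $\mathcal I_\tau$.*
4. *If deleting some $k$ users puts $\mathbf I$ in $\mathcal I_\tau$, then $\mathcal P$ drops at most $(s+1)k$ users in expectation.*
5. *The expected weight of the dropped tuples is at most $2s$ times the least weight whose removal makes every degree at most $\tau$.*

*Proof.* Parts 1 and 2 follow from Lemmas 4.3–4.5, and part 3 follows from (3).

For part 4, let $\mathbf J$ be the instance after the $k$ deletions. Then $p_{\mathbf J}=1$ on $U(\mathbf J)$, and $k$ applications of Lemma 4.4 give $\|p_{\mathbf I}-p_{\mathbf J}\|_1\le sk$. So at most $sk$ users of $\mathbf J$ are dropped in expectation, in addition to at most $k$ others.

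For part 5, we have

$$(1-p_{\mathbf I}(u))\deg(u)\le s(\deg(u)-\tau)_+.$$

When $\deg(u)\le B$, this follows from (3). When $\deg(u)>B$, it follows from $\deg(u)/(\deg(u)-\tau)\le s$. The expected dropped weight is thus at most $s\sum_u(\deg(u)-\tau)_+$. Since a tuple contributes to at most two degrees, any removal that enforces the bound has weight at least $\frac12\sum_u(\deg(u)-\tau)_+$. □

**Corollary 4.7.** *Suppose every tuple has at most two owners. Let $B=2\tau$ and $\varepsilon\le1$.*

1. *If $\mathcal A$ is $(0.4\varepsilon,\delta)$-DP on $\mathcal I_{2\tau}$, then $\mathcal A\circ\mathcal P$ is $(\varepsilon,6\delta)$-DP.*
2. *If $\mathcal A$ reads only tuples of weight 1 and is $\frac{\varepsilon}{5\tau}$-DP at the tuple level, then $\mathcal A\circ\mathcal P$ is $\varepsilon$-DP at the entity level.*
3. *The deterministic weights $w_{\mathbf I}(t)=\psi(t)\prod_{u\in\mathrm{own}(t)}p_{\mathbf I}(u)$, $t\in\mathbf I$, have $\ell_1$-sensitivity $4\tau$. They equal $\psi$ when $\mathbf I\in\mathcal I_\tau$.*

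*Proof.* Here $s=2$. Part 1 follows from $2(e^{0.4\varepsilon}-1)\le\varepsilon$ and $2e^\varepsilon\le6$. For part 2, group privacy shows that $\mathcal A$ is $0.4\varepsilon$-DP on $\mathcal I_{2\tau}$. For part 3, apply Theorem 4.6(2) to the vector of tuple weights, which has $\ell_1$-sensitivity $2\tau$ on $\mathcal I_{2\tau}$. □

**Example 4.8.** For the query in Section 1, replace `count(*)` by the sum of $w_{\mathbf I}$, and add Laplace noise of scale $4\tau/\varepsilon$ to each group in a public list of groups. This is $\varepsilon$-DP for any number of groups. It is unbiased whenever no customer or supplier contributes more than $\tau$ results. □

*Remark.* A multi-way join can have many owners per result even though its base tuples have only two. Node-private subgraph counting is an example. In this case we project the base tuples, and $\tau$ bounds their degrees. By Corollary 4.7(2), the pure DP residual sensitivity mechanisms of [8, 9] then protect entities and remain unbiased on $\mathcal I_\tau$.

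### 4.5 Choosing the Threshold

The threshold $\tau$ need not be supplied by the analyst.

**Theorem 4.9.** *Suppose every tuple has at most two owners, and let $\beta\le1/2$. There is an $\varepsilon$-DP mechanism that outputs a threshold $\tau$ with the following guarantee. With probability at least $1-\beta$, we have $\tau\le\max(1,2\Delta(\mathbf I))$, and the projection with parameters $(\tau,2\tau)$ drops*

$$O\Big(\frac1\varepsilon\log\frac{\log_2(\Delta(\mathbf I)+2)}\beta\Big)$$

*users in expectation. On this event, the mechanism uses $O(\log(\Delta(\mathbf I)+2))$ scans.*

*Proof.* For $i\ge0$, let $p_i$ be the retention vector for $\tau=2^i$ and $B=2^{i+1}$. The expected number of dropped users is

$$Z_i=|U(\mathbf I)|-\|p_i\|_1,$$

which has sensitivity 3 by Lemma 4.4. Let $\lambda_i=\frac{24}\varepsilon\ln\frac{4(i+1)^2}\beta$. Draw independent $\nu\sim\mathrm{Lap}(6/\varepsilon)$ and $\nu_i\sim\mathrm{Lap}(12/\varepsilon)$. Output $2^i$ for the first $i$ such that

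$$Z_i+\nu_i\le\lambda_i+\nu.$$

This is the AboveThreshold mechanism applied to the sensitivity-1 queries $(\lambda_i-Z_i)/3$, so it is $\varepsilon$-DP [11, Theorem 3.23].

With probability at least $1-\beta/2-\sum_i\beta/(4(i+1)^2)\ge1-\beta$, we have $|\nu|\le\frac6\varepsilon\ln\frac2\beta$ and $|\nu_i|\le\lambda_i/2$ for all $i$. Then $|\nu_i-\nu|\le\lambda_i$ for all $i$. Since $Z_i=0$ once $2^i\ge\Delta(\mathbf I)$, the search stops by the first such index. At the index where it stops, $Z_i\le2\lambda_i$. □

By composition, we can then run Corollary 4.7 with the released threshold.

### 4.6 Computing with SQL Queries

The scan is a simple user-defined function, but it is sequential. It can be replaced by rounds that each consist of key joins and a `GROUP BY`.

**Theorem 4.10.** *Suppose every tuple has at most two owners, and all possible instances have degree at most a public $D\ge4\tau$. In $O(\log(D/\tau)\log\log(D/\tau))$ rounds, one can compute a $2\tau$-valid vector $\tilde p_{\mathbf I}$ that has $\ell_1$-sensitivity 4 and equals 1 on every user of degree at most $\tau$. Hence Lemma 4.5 applies with $s=4$.*

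*Proof.* Let $J=\lceil\log_2(D/\tau)\rceil$, and let $m=O(\log(J+2))$ be the least positive integer with $m\ge8+\log_2(m(J+1))$. We use phases $j=0,\dots,J$ of $m$ rounds each, for a total of $T=m(J+1)$ rounds. Phase $j$ has step size

$$\eta_j=\frac{2^j}{m(2^{J+1}-1)}.$$

The step sizes of all rounds sum to 1, and $\eta_0\le\tau/D$.

Start with $r(u)=4\tau$. In each round, compute simultaneously for all users

$$h_u=\min(1,r(u)/\tau),\qquad P(u)=\sum_{t:\,u\in\mathrm{own}(t)}\psi(t)\prod_{z\in\mathrm{own}(t)-\{u\}}h_z,$$

$$r(u)\leftarrow\big(r(u)-\eta_jh_uP(u)-\tau/T\big)_+.\tag{5}$$

At the end, let $\tilde p_{\mathbf I}(u)$ be $r(u)/\tau-1$ clipped to $[0,1]$.

*Validity and retention.* A user of degree at most $\tau$ loses at most $2\tau$ in total, so its probability is 1. A user in the support ends with $r(u)>\tau$. It thus has $h_u=1$ throughout and pays less than $2\tau$ for tuples. Tuples whose owners are all in the support are charged in full, so $\tilde p_{\mathbf I}$ is $2\tau$-valid.

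*An invariant.* For any initial capacities in $[0,4\tau]$, every round of phase $j$ starts with

$$r(u)>0\ \Longrightarrow\ \eta_jP(u)\le\tau.\tag{6}$$

This holds in phase 0, and $P(u)$ never increases. Suppose $\eta_jP(u)>\tau/2$ at the end of phase $j$. Then $u$ lost at least $\min(\tau,r(u))/2$ in every round of that phase. Its capacity was at most $\tau$ after 6 rounds, at most $\tau/T$ after $\lceil\log_2T\rceil$ more, and 0 after one more. This proves (6) for phase $j+1$.

*Sensitivity.* Run the procedure on $\mathbf I'$ with $v$ starting at capacity $c\in[0,4\tau]$. The two endpoints give the runs on $\mathbf I$ and $\mathbf I'$. All quantities are continuous and piecewise polynomial in $c$. Fix an interior $c$ at which all are differentiable, and denote derivatives by dots.

If $r(u)=0$, then $\dot r(u)=0$, since $r(u)\ge0$ for all $c$. We can therefore write $\dot h_u=\theta_u\dot r(u)$ with $0\le\theta_u\le1/\tau$, taking $\theta_u=0$ when $r(u)=0$. By (6), $a_u=\eta_j\theta_uP(u)$ lies in $[0,1]$.

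Now differentiate (5) before clipping. The term $\dot r(u)$ appears in its own coordinate with coefficient $1-a_u$. Because each tuple has at most one other owner, its coefficients in the other coordinates have total absolute value at most $a_u$. Clipping cannot increase the absolute value of a derivative, so $\|\dot r\|_1$ never exceeds its initial value 1. Integrating over $c$ bounds the distance between the final capacities by $4\tau$, and the claim follows. □

## 5 MORE THAN TWO OWNERS

Now let each tuple have at most $n$ owners. Lemma 4.4 fails for $n\ge3$, since a change in one capacity is passed on to several users. We instead bound the sensitivity on instances close to $\mathcal I_\tau$ and test this closeness privately.

### 5.1 A Regularized Distance

For $y\in\mathbb R_{\ge0}^{U(\mathbf I)}$, write $y(t)=\sum_{u\in\mathrm{own}(t)}y_u$. Let $\Psi(\mathbf I)$ be the minimum of $\sum_u(y_u+y_u^2/2)$ subject to

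$$\sum_{t:\,u\in\mathrm{own}(t)}\psi(t)\,(1-y(t))_+\le\tau\qquad\text{for all }u,\tag{7}$$

and let $y_{\mathbf I}$ be the unique minimizer. With one extra variable per tuple, this is a convex quadratic program. On $\mathcal I_\tau$, we have $y_{\mathbf I}=0$ and $\Psi=0$.

**Lemma 5.1.** *For neighbors, $0\le\Psi(\mathbf I')-\Psi(\mathbf I)\le3/2$ and*

$$\sum_{u\in U(\mathbf I)}\big(y_{\mathbf I}(u)-y_{\mathbf I'}(u)\big)^2\le3.$$

*Proof.* Extending $y_{\mathbf I}$ by $y_v=1$ makes every new term of (7) vanish. Hence $\Psi(\mathbf I')\le\Psi(\mathbf I)+3/2$.

Conversely, the restriction $z$ of $y_{\mathbf I'}$ to $U(\mathbf I)$ is feasible for $\mathbf I$ and has objective at most $\Psi(\mathbf I')$. The feasible set is convex and the objective is 1-strongly convex, so

$$\Psi(\mathbf I)+\tfrac12\|z-y_{\mathbf I}\|_2^2\le\Psi(\mathbf I').$$

Both claims follow. □

### 5.2 Two Retention Rules

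Say that the schema has *triple overlap* $\mu$ if, in every possible instance, the tuples jointly owned by any three users have total weight at most $\mu$. This is a public constraint, like the assumption that a graph is simple. A simple 3-uniform hypergraph has $\mu=1$.

**Lemma 5.2.** *There are two polynomial-time rules that give $3\tau$-valid vectors and retain every user on $\mathcal I_\tau$. For neighbors with $\Psi(\mathbf I),\Psi(\mathbf I')\le\kappa$, where $\kappa\ge1$, the vectors differ in $\ell_1$ by at most*

1. *$1+20n^{3/2}\sqrt\kappa$ under the first rule;*
2. *$3+60n^4\kappa^3\mu/\tau$ under the second rule, if the schema has triple overlap $\mu$.*

*Proof. First rule.* Let $p(u)$ be $2-4n\,y_{\mathbf I}(u)$ clipped to $[0,1]$. A tuple whose owners are all in the support has $y_{\mathbf I}(t)<1/2$. By (7), the support induces degrees at most $2\tau$.

If $p(u)<1$, then $y_{\mathbf I}(u)>1/(4n)$. Hence at most $4n\kappa$ users have probability below 1 in each instance, and the two vectors differ on at most $8n\kappa$ common users. By Cauchy–Schwarz and Lemma 5.1, their distance is at most $1+4n\sqrt{24n\kappa}$, where the 1 accounts for $v$.

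*Second rule.* Use the scan of Definition 4.1 with threshold $2\tau$ and capacity $3\tau$. Lemma 4.3 gives validity and retention.

We first count the users whose probability is below 1. Let $c_u\le3\tau$ be the total charge to $u$, and let $y=y_{\mathbf I}$. Since

$$x_t\le\psi(t)(1-y(t))_++x_t\,y(t),$$

constraint (7) implies

$$\sum_u(c_u-\tau)_+\le n\sum_tx_t\,y(t)=n\sum_uy_uc_u\le3n\tau\kappa .$$

A user with probability below 1 has $c_u>2\tau$, so there are at most $3n\kappa$ such users. The same holds in $\mathbf I'$.

Let $W$ consist of $v$ and these users from both instances, so $|W|\le7n\kappa$. Users outside $W$ have probability 1 in both instances. They are never exhausted, so they never determine the minimum in (1). Both scans therefore evolve on $W$ as if each tuple had only its owners in $W$.

The $\ell_1$ distance on $W$ starts at $3\tau$. By Lemma 4.4, a tuple with at most two owners in $W$ does not increase it. Any other tuple increases it by at most $n\psi(t)$, and such tuples have total weight at most $\binom{|W|}3\mu$. The final distance is at most $3\tau+n(7n\kappa)^3\mu/6$. Dividing by $\tau$ proves the bound. □

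### 5.3 The Reduction

**Theorem 5.3.** *Suppose every tuple has at most $n$ owners. Let $\varepsilon\le1$, $0<\delta\le1/e$, and $K=\ln(1/\delta)/\varepsilon$. There is a polynomial-time reduction and a value $s=O(n^{3/2}\sqrt K)$ with the following properties.*

1. *If $\mathcal A$ is $(\frac\varepsilon{4s},\frac\delta{2s})$-DP on $\mathcal I_{3\tau}$, then the resulting mechanism is $(\varepsilon,\delta)$-DP on all instances.*
2. *On $\mathbf I\in\mathcal I_\tau$, it abstains with probability $\delta/2$ and otherwise returns $\mathcal A(\mathbf I)$.*

*If the schema has triple overlap $\mu$, the same holds with $s=O(1+n^4K^3\mu/\tau)$.*

*Proof.* Let $\kappa=6K+3/2$, and let $s$ be the bound in Lemma 5.2 for the chosen rule. Abstain if

$$\Psi(\mathbf I)+\mathrm{Lap}(3/\varepsilon)>3K.$$

Otherwise, sample users by the rule and run $\mathcal A$ on the induced instance. Part 2 is immediate.

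For part 1, fix two neighbors. If either has $\Psi>\kappa$, then both have $\Psi>6K$ by Lemma 5.1. Each passes the test with probability at most $\delta/2$, so the DP inequality holds.

Otherwise, Lemma 5.2 applies. The test is $\varepsilon/2$-DP by Lemma 5.1. By Lemma 4.5, the second stage satisfies the DP inequality for this pair with parameters

$$s(e^{\varepsilon/(4s)}-1)\le\varepsilon/2\qquad\text{and}\qquad se^{1/2}\frac{\delta}{2s}\le\delta.$$

The two stages use independent randomness, so composition completes the proof. □

## 6 ANALYTICAL COMPARISONS

### 6.1 Compare with a Trusted Bound

Consider unit weights and an integer $\tau$. Two neighbors in $\mathcal I_\tau$ can differ in $\tau$ tuples. Any reweighting that is exact on $\mathcal I_\tau$ therefore has $\ell_1$-sensitivity at least $\tau$. For two owners, Corollary 4.7(3) is within a factor of 4 of this bound. The factor is independent of the database size, the privacy parameters, and the number of queries.

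### 6.2 Compare with Distributionally Stable Projections

Aden-Ali et al. [1] call a projection $\mathcal Q$ *distributionally stable* if $\mathcal Q(\mathbf I)$ is $(\varepsilon,\delta)$-indistinguishable from $\mathcal Q(\mathbf I')$ with $v$ deleted. Our projection is allowed to change the fate of a few other users, as in Example 4.2. When users share many tuples, a constant degree overhead is impossible under their definition.

**Theorem 6.1.** *Let tuples have unit weights and up to $n\ge2$ owners, with no limit on how many tuples the same users share. Let $\tau\ge1$ be an integer and $0<\delta\le\varepsilon^2\le1$. Suppose $\mathcal Q$ is distributionally stable, is the identity on $\mathcal I_\tau$, and always returns a sub-instance in $\mathcal I_B$. Then*

$$B\ge\frac\tau2\Big\lfloor\frac K{4n}\Big\rfloor^{n-1}.$$

*Here the user tuples themselves have weight 0.*

*Proof.* Let $m=\lfloor K/(4n)\rfloor$, and assume $m\ge1$. Take $n$ groups of $m$ users. For every choice of one user per group, create $\tau$ tuples owned by those users.

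Fix one of these tuples, $t$. The instance induced by its owners is in $\mathcal I_\tau$, so $\mathcal Q$ retains $t$ there with certainty. Insert the other users one at a time. By distributional stability, $t$ is missing from the final projection with probability at most

$$nm\,e^{\varepsilon nm}\delta\le\frac{\ln(1/\delta)}{4\varepsilon}\,\delta^{3/4}\le\delta^{1/4}\ln(\delta^{-1/4})<\frac12 .$$

Each user owns $\tau m^{n-1}$ tuples, so its expected degree in the output is at least $\tau m^{n-1}/2$. □

**The gap.** With two owners and shared tuples, distributional stability forces $B=\Omega(K\tau)$, while Corollary 4.7 uses $B=2\tau$.

The projection of [1] retains two advantages on simple graphs. Its degree overhead tends to 1 for large $\tau$. It also clips heavy users instead of dropping them, so it keeps many edges even when nearly every degree is far above $\tau$. Theorem 4.6(5) bounds what our projection loses, but that bound is vacuous in this regime. There one should raise $\tau$, for example by Theorem 4.9.

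## 7 FUTURE WORK

The main open question is whether constant loss is possible with three owners and no overlap constraint, especially under pure DP. We have no lower bound that excludes it. A second question is whether the reduction extends to continual release, where a user's earlier tuples cannot be withdrawn. Finally, our results are analytical, and their constants remain to be evaluated in a database system.
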